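\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newtheorem{routine}{Routine}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\T}{\mathsf{T}}

\begin{document}

\title{\bf Exact Convergence Rates of Multi-Domain Sampling With Applications to the Wang-Landau Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multi-domain sampler learns the probability masses of $\kappa$ subregions while tuning its
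proposal. Its convergence theorem gives no rate, and its step sizes lie outside the range of the
known central limit theorem for the Wang-Landau algorithm. We show that for $\kappa\geq3$ the error
of almost every convergent run has exact order $n^{-1/\kappa}$. The rescaled weights have an almost
sure limit with an absolutely continuous law, even on a finite sample space, and ergodic averages
inherit this slow rate. Estimated domain-based representations are nevertheless asymptotically
normal at rate $n^{-1/2}$, and a small change makes them as efficient as if the weights were known.
We also find the exact rate for every nonincreasing, square-summable step sequence with infinite sum,
and prove that the original flat-histogram design converges to the true weights with probability zero.
\end{abstract}

\section{Introduction}

A multimodal distribution can be summarized by the masses of the attraction domains of its modes and
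by conditional expectations on these domains. Zhou (2011) called this summary a domain-based
representation (DR) and proposed the multi-domain (MD) sampler to estimate it. The sampler divides
the sample space into $\kappa$ subregions, penalizes each visit to a subregion as in the algorithm of
Wang and Landau (2001), and adapts a global proposal at the same time. Its step size follows a
modified Wang-Landau (MWL) design: it is reduced whenever the histogram of visits is flat, and after
finitely many reductions it decays as $1/t$. Theorem~2 of Zhou (2011) states that, on a compact space,
the adaptive parameters and the ergodic averages converge almost surely. It does not say how fast.

Much has since been learned about the Wang-Landau (WL) algorithm with a fixed proposal. For proposal
densities bounded from below, Jacob and Ryder (2014) showed that a flat histogram is reached in finite
time, and Fort et al.\ (2015, 2017) proved convergence without truncation. Fort et al.\ (2015) also
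proved a central limit theorem (CLT) for the weights. For steps $a/t$ it requires $a>\kappa/2$, so it
never applies to the MWL design, where $a=1$. For small gains, general stochastic approximation theory
shows that a suitably rescaled error converges almost surely (Duflo 1997, Theorem 2.2.12; Zhang 2016,
Theorem 2.2). These theorems do not assert that the limit is nonzero, so they bound the error only from
above. For the original WL design, which never switches to $1/t$, Zhou (2011) noted the difficulty of
proving convergence. Belardinelli and Pereyra (2007) gave numerical evidence and a heuristic argument
that its error saturates.

In this article we replace the convergence statement by exact asymptotics. Our first three results hold
on the event that the sampler converges, and need conditions only near the limiting parameter. The sample
space need not be compact and test functions need not be bounded. First, we determine the rate of the
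weights for every monotone step sequence that satisfies the usual summability conditions. Second, for the
MWL design with $\kappa\geq3$, we prove that $n^{1/\kappa}$ times the error of the weights converges to a
random vector \emph{that has a density}. This gives matching upper and lower bounds for both conclusions of
Zhou's theorem. Third, we prove that the estimated DR converges at rate $n^{-1/2}$ although it is built from
these slowly converging weights. Finally, we prove that the original WL design almost surely fails to
converge to the true weights.

Section~\ref{sec:alg} describes the sampler and our conditions. Section~\ref{sec:rates} presents the
results, and Section~\ref{sec:ex} illustrates them on a finite space. Related work is discussed further in
Section~\ref{sec:disc}. Proofs are given in the Appendix.

\section{Doubly adaptive sampling}\label{sec:alg}

\subsection{The algorithm}

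Let $p>0$ be a probability density with respect to a $\sigma$-finite measure on a measurable space $\X$.
Let $\X_1,\ldots,\X_\kappa$, $\kappa\geq2$, be a partition with masses $\pi_i>0$, and write $I(x)=i$ for
$x\in\X_i$. For a function $h$, let $p(h)$ be its mean under $p$ and $\bar h_i$ its conditional mean on
$\X_i$. The working density for $\omega\in\R^\kappa$ is
\[
p_\omega(x)\propto e^{-\omega_{I(x)}}p(x).
\]
Let $q(x,y)$ be a fixed proposal density and $t_\phi(x,y)$ a proposal density with parameter $\phi\in\R^d$.
For $\theta=(\omega,\phi)$, the kernel $K_\theta$ makes a Metropolis-Hastings move with target $p_\omega$,
using $q$ with probability $1-\alpha$ and $t_\phi$ with probability $\alpha\in[0,1)$. It is reversible with
respect to $p_\omega$. Fix $\beta\in(0,1]$, functions $g_1,\ldots,g_d$, and nonempty sets
$U_1,\ldots,U_d\subseteq\{1,\ldots,\kappa\}$.

\begin{algorithm}[Doubly adaptive MCMC]\label{alg}
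Choose a set $\Theta\subseteq\R^{\kappa+d}$, possibly the whole space, an initial state $(X^1,\theta^1)$,
and a restart state $(\tilde x,\tilde\theta)\in\X\times\Theta$ with $\sum_i\tilde\omega_i=\sum_i\omega^1_i$.
For $t=1,2,\ldots$:
\begin{enumerate}
\item If $\theta^t\notin\Theta$, restart by setting $(X^{t+1},\theta^{t+1})=(\tilde x,\tilde\theta)$.
\item Otherwise draw $X^{t+1}\sim K_{\theta^t}(X^t,\cdot)$ and, for all $i$ and $k$, set
\begin{align*}
\omega_i^{t+1}&=\omega_i^t+\gamma_t\,[\I_{\X_i}(X^{t+1})-1/\kappa],\\
\phi_k^{t+1}&=\phi_k^t+\beta\gamma_t\,[g_k(X^{t+1})-\phi_k^t]\,\I(I(X^{t+1})\in U_k).
\end{align*}
\end{enumerate}
\end{algorithm}

Zhou's theorem concerns $\beta=1$ and $U_1=\cdots=U_d$, and his implementation uses $\beta=1/2$.
We consider two kinds of step sizes.

\begin{definition}
A \emph{predetermined design} is a deterministic nonincreasing sequence $\gamma_t\in(0,1]$ with
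$\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$.
\end{definition}

\begin{routine}[MWL design with gain $a$]\label{mwl}
Fix $\rho\in(0,1)$, $\eta\in(0,1]$, $\epsilon_\gamma>0$ and $a>0$, and let $\gamma_1=1$.
\begin{itemize}
\item While $\gamma_t\geq\epsilon_\gamma$, proceed in stages of constant step size. Let $n_i$ be the number
of visits to $\X_i$ in the first $n$ iterations of a stage. End the stage at the first $n$ with
$\max_i|n_i-n/\kappa|<\eta n/\kappa$, and multiply the step size by $\rho$.
\item From the first time $t_c$ with $\gamma_{t_c}<\epsilon_\gamma$, use $\gamma_t=a/(t+\xi)$, where
$\xi=a/\gamma_{t_c}-t_c$.
\end{itemize}
\end{routine}

The MD sampler has $a=1$. Setting $\epsilon_\gamma=0$ gives the original WL design.

Define $\theta^*$ by $\omega_i^*=\log\pi_i$ and $\phi_k^*=|U_k|^{-1}\sum_{i\in U_k}\bar g_{k,i}$, and write
$p_*=p_{\omega^*}$ and $K_*=K_{\theta^*}$. The sum $\sum_i\omega_i^t$ is constant, and a common shift of the
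$\omega_i$ has no effect on $K_\theta$. After such a shift of the iterates and of $\Theta$, we may assume that
\[
\Delta^t=\omega^t-\omega^*\ \in\ \HH=\Big\{v\in\R^\kappa:\sum\nolimits_iv_i=0\Big\}.
\]
Let $\Pi$ be the orthogonal projection onto $\HH$, and let $\EE=\{\theta^n\to\theta^*\}$.

\subsection{Regularity conditions}

Throughout, $c$ and $C$ denote positive constants that may change between occurrences. We assume that there
are a closed ball $B$ centered at $\theta^*$ and a function $V:\X\to[1,\infty)$ such that the following hold
for all $\theta,\theta'\in B$, $j\in\{1,2\}$ and $|f|\leq V^j$.
\begin{enumerate}
\item[(A1)] $B\subseteq\Theta$, and the $g_k$ and the test function $h$ are bounded in norm by $CV$.
\item[(A2)] $K_\theta V^4\leq(1-c)V^4+C$, and $|K_\theta^nf-p_\omega(f)|\leq C(1-c)^nV^j$ for $n\geq0$.
\item[(A3)] $|K_\theta f-K_{\theta'}f|\leq C|\theta-\theta'|V^j$.
\end{enumerate}

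When $\theta^*$ is interior to $\Theta$, conditions (C1)--(C4) of Zhou (2011) give (A1)--(A3) with $V=1$.
Indeed, his proof establishes a uniform Doeblin minorization, and a uniform bound on the derivative of
$\log t_\phi$, on compact sets of parameters. On a general space, suppose that $\alpha=0$ or that
$\log t_\phi(x,y)$ is Lipschitz in $\phi$ uniformly in $x,y$. The density of an accepted move then changes
by a factor $e^{O(|\theta-\theta'|)}$ between $\theta$ and $\theta'$, so for $|\theta-\theta'|\leq1$,
\begin{equation}\label{eq:loglip}
|K_\theta f-K_{\theta'}f|\leq C|\theta-\theta'|\,(K_\theta|f|+|f|).
\end{equation}
In this case (A2) at the single point $\theta^*$ implies (A2) and (A3) on a small ball, because the drift
inequality and the contraction of a fixed power of $K_\theta-p_\omega$ survive small perturbations.

Zhou's theorem asserts that $P(\EE)=1$. We do not rely on that assertion, since restarts require some
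compatibility between $\Theta$ and $\tilde\theta$. For instance, if $\Theta$ consists of two distant balls,
one containing $\theta^1=\tilde\theta$ and the other $\theta^*$, the second is never reached. We therefore
state the rates on $\EE$, assuming $P(\EE)>0$, so that they can be combined with any convergence theorem.
The next result makes them unconditional for a sampler with a global proposal and no restarts.

\begin{proposition}\label{prop}
Let $\Theta=\R^{\kappa+d}$ and $\alpha>0$, and let the $g_k$ be bounded. Suppose that for all $x,y,\phi,\phi'$,
\[
q(x,y)\leq Cp(y),\qquad cp(y)\leq t_\phi(x,y)\leq Cp(y),\qquad
\Big|\log\frac{t_\phi(x,y)}{t_{\phi'}(x,y)}\Big|\leq C|\phi-\phi'|.
\]
Then {\em(A2)} and {\em(A3)} hold with $V=1$ on all of $\Theta$, and $P(\EE)=1$ under every predetermined
design and every MWL design.
\end{proposition}

The iterates $\phi^t$ stay in a fixed box, so the bounds need only be checked there: one may extend $t_\phi$
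by projecting $\phi$ onto the box.

\section{Rates of convergence}\label{sec:rates}

For a vector-valued $f$, let $\Sigma(f)$ be the limiting covariance of $n^{-1/2}\sum_{t\leq n}f(X^t)$ for the
stationary chain with kernel $K_*$. Put $\Sigma_0=\Sigma((\I_{\X_i})_{1:\kappa})$. The symbol $\Rightarrow$
denotes convergence in distribution under $P(\cdot\mid\EE)$.

\subsection{Predetermined designs}

Define
\[
A_n=\exp\Big(\frac1\kappa\sum_{t<n}\gamma_t\Big),\qquad s_n^2=\sum_{t<n}\gamma_t^2A_t^2 .
\]

\begin{theorem}\label{thm:general}
Assume {\em(A1)--(A3)}. Then $\Sigma_0$ is positive definite on $\HH$, and every predetermined design
satisfies the following.
\begin{enumerate}
\item[(i)] If $s_\infty=\infty$, then $A_n\Delta^n/s_n\Rightarrow\N(0,\Sigma_0)$.
\item[(ii)] If $s_\infty<\infty$, then $A_n\Delta^n$ converges almost surely on $\EE$ to a finite vector
$Y^\infty$. Moreover, $P(v^\T Y^\infty=z\mid\EE)=0$ for all $v\in\HH\setminus\{0\}$ and $z\in\R$.
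\end{enumerate}
\end{theorem}

No condition is placed on the ratios $\gamma_t/\gamma_{t+1}$ beyond monotonicity. For $\gamma_t=a/(t+\xi)$, put
\[
\lambda=a/\kappa,
\]
so that $A_n/n^\lambda$ has a positive limit. If $\lambda>1/2$, part (i) gives
$\sqrt n\,\Delta^n\Rightarrow\N(0,a^2\Sigma_0/(2\lambda-1))$, in agreement with Fort et al.\ (2015). If
$\lambda=1/2$, it gives $\sqrt{n/\log n}\,\Delta^n\Rightarrow\N(0,a^2\Sigma_0)$. By conditioning on the run up
to time $t_c$, the latter also covers the MD sampler with $\kappa=2$.

\subsection{The modified Wang-Landau design}

Our main result treats $\lambda<1/2$, which includes the MD sampler for every $\kappa\geq3$.

\begin{theorem}\label{thm:main}
Assume {\em(A1)--(A3)} and use the MWL design with $\lambda<1/2$. There is a random vector $\zeta\in\HH$
with the following properties.
\begin{enumerate}
\item[(i)] Almost surely on $\EE$, $n^\lambda(\omega^n-\omega^*)\to\zeta$. If $\beta=1$, then
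$n^\lambda(\theta^n-\theta^*)$ also has a finite limit.
\item[(ii)] Given $\EE$, the law of $\zeta$ is absolutely continuous with respect to Lebesgue measure on $\HH$.
\item[(iii)] For real-valued $h$, almost surely on $\EE$,
\begin{equation}\label{eq:avg}
n^\lambda\Big[\frac1n\sum_{t=1}^nh(X^t)-p_*(h)\Big]\longrightarrow
-\frac{1}{\kappa(1-\lambda)}\sum_{i=1}^\kappa\bar h_i\zeta_i .
\end{equation}
The limit is almost surely nonzero unless $\bar h_1=\cdots=\bar h_\kappa$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $a=\beta=1$ and $\kappa\geq3$, the quantity $n^{1/\kappa}|\theta^n-\theta^*|$ thus tends to a limit in
$(0,\infty)$. Asymptotically, halving the error takes $2^\kappa$ times as many iterations. For scale, the test
example of Zhou (2011) has 81 domains, so $\kappa\geq81$. Taking $a=\kappa$ restores the rate $n^{-1/2}$ for
the weights.
\end{remark}

\subsection{Statistical estimation}

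For a vector-valued $h$ and positive weights $w_t$, consider the estimator of $p(h)$ given by
\begin{equation}\label{eq:est}
\frac{\sum_{t=1}^nw_t\exp\big(\omega^t_{I(X^{t+1})}\big)\,h(X^{t+1})}
     {\sum_{t=1}^nw_t\exp\big(\omega^t_{I(X^{t+1})}\big)} .
\end{equation}
Denote it by $\tilde\mu_n$ when $w_t=1$ and by $\hat\mu_n$ when $w_t=A_t$. The unnormalized log weights of
the MD sampler are $\omega^t_i+\log A_t$, so $\hat\mu_n$ is the estimator used by Zhou (2011). Let
\[
\Sigma_h=\Sigma\big(\kappa\pi_{I(\cdot)}[h-p(h)]\big).
\]
This is the asymptotic covariance of self-normalized importance sampling from the chain $K_*$, an oracle
procedure that knows $\theta^*$ from the start.

\begin{theorem}\label{thm:est}
Assume {\em(A1)--(A3)}. Under every predetermined design and every MWL design,
\[
\sqrt n\,[\tilde\mu_n-p(h)]\Rightarrow\N(0,\Sigma_h).
\]
Under the MWL design with any gain,
\[
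\sqrt n\,[\hat\mu_n-p(h)]\Rightarrow\N\Big(0,\frac{(1+\lambda)^2}{1+2\lambda}\,\Sigma_h\Big).
\]
\end{theorem}

The entries of a DR have the form $p(\I_D)$ and $p(h\I_D)/p(\I_D)$. By the delta method, their estimates are
jointly asymptotically normal at rate $n^{-1/2}$. For $a=1$, the variance of $\hat\mu_n$ exceeds that of the
oracle only by the factor $1+1/(\kappa^2+2\kappa)$.

\begin{remark}
Let $\tilde\pi_n$ be $\tilde\mu_n$ for $h=(\I_{\X_i})_{1:\kappa}$. The delta method gives
$\sqrt n\,\Pi(\log\tilde\pi_n-\omega^*)\Rightarrow\N(0,\kappa^2\Sigma_0)$. On the other hand,
$\sum_{t<n}\gamma_tA_t\sim\kappa A_n$. The Cauchy-Schwarz inequality then gives
$\liminf\sqrt n\,s_n/A_n\geq\kappa$, and $A_n=o(\sqrt n)$ when $s_\infty<\infty$. By
Theorem~\ref{thm:general}, $\log\tilde\pi_n$ computed under any of our designs is asymptotically at least as
accurate as $\omega^n$ under the best predetermined design.
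\end{remark}

\subsection{The original Wang-Landau design}

The convergence theorem cannot be extended to $\epsilon_\gamma=0$.

\begin{theorem}\label{thm:wl}
Let $\kappa\geq3$ and let the $g_k$ be bounded. Suppose that {\em(A2)} and {\em(A3)} hold with $V=1$ on
$B'=\{\theta\in\Theta:|\omega-\omega^*|\leq r\}$ for some $r>0$. Use Routine~\ref{mwl} with
$\epsilon_\gamma=0$ and any $\rho\in(0,1)$, $\eta\in(0,1]$. Then
\[
P(\text{there are finitely many restarts and }\omega^n\to\omega^*)=0 .
\]
\end{theorem}

The conditions on the kernels hold in the setting of Proposition~\ref{prop}. They also hold for the classical
algorithm on a finite space, with $\alpha=0$ and local moves, whenever $K_*$ is irreducible and aperiodic.

\section{A test example}\label{sec:ex}

Let $\X=\{1,\ldots,\kappa\}$ with $\kappa\geq3$ and $\X_i=\{i\}$. Take both proposals to be uniform, and use
no restarts. Proposition~\ref{prop} gives $P(\EE)=1$ under the MWL design. The kernel $K_*$ produces
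independent uniform draws, so $\Sigma_0=\Pi/\kappa$. With $a=1$, Theorem~\ref{thm:main} gives
\[
n^{1/\kappa}\Big[\frac1n\sum_{t=1}^n\I(X^t=i)-\frac1\kappa\Big]\longrightarrow
-\frac{\zeta_i}{\kappa-1}\neq0\quad\text{almost surely.}
\]
Thus the slow rate is not caused by slow mixing. Each $\omega^n$ takes finitely many values, yet $\zeta$ has a
density. In the same run, $\sqrt n\,[\tilde\mu_n-p(h)]$ is asymptotically normal with variance
$\kappa\sum_i\pi_i^2[h(i)-p(h)]^2$.

\section{Discussion}\label{sec:disc}

The proofs start from the fact that the differences of the ratios $A_te^{\omega_i^t}/\pi_i$ have exactly zero
mean field. The reading of exponentiated weights as importance-weighted counts already underlies self-healing
umbrella sampling (Fort et al.\ 2017). Here it reduces the recursion to a weighted sum, which we treat with
the usual Poisson equation (see Andrieu et al.\ 2005). The mere existence of the limit $\zeta$ is in line with
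Duflo (1997) and Zhang (2016). The main new content of Theorem~\ref{thm:main} is the absolute continuity and
the lower bounds that follow from it. Densities of analogous limits are known for P\'olya urns (Chauvin et
al.\ 2015), through distributional fixed-point equations that we do not have here. We instead borrow from
Fournier and Printems (2010) and Debussche and Romito (2014) the idea of obtaining a density from a Gaussian
approximation to the last part of a trajectory.

Proposition~\ref{prop} is a doubly adaptive counterpart of results of Jacob and Ryder (2014) and Fort et al.\
(2015, 2017), and uses the minorization of the latter papers. Consistency of reweighted estimators was studied
by Liang (2009) and Fort et al.\ (2015, 2017). Delyon and Portier (2018) proved an oracle property like that of
Theorem~\ref{thm:est} for adaptive importance sampling with conditionally independent draws. Efficient weights
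can also be obtained by averaging with slowly decreasing steps (Liang 2010) or by an optimal gain (Tan 2017).
Both require a particular design, whereas $\tilde\pi_n$ does not.

Belardinelli and Pereyra (2007) observed numerically both the saturation of the original design and the
slowdown for small gains. Their argument for saturation takes for granted that the steps are summable and that
the random limit differs from the truth. Theorem~\ref{thm:wl} requires neither assumption. We have not studied
the smoothness of the density of $\zeta$, or designs in which the tolerance $\eta$ shrinks from stage to stage.

\section*{Appendix: Theoretical analysis}

Let $\FF_t$ be the history up to time $t$. Under the MWL design, $\EE$ implies that restarts cease and that
$\gamma_t\to0$, so $t_c<\infty$. Given $\FF_{t_c}$, the rest of the run follows the deterministic steps
$a/(t+\xi)$ from a fixed state. Almost sure statements, absolute continuity and convergence to a fixed normal
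law are all preserved when we integrate over $\FF_{t_c}$. It therefore suffices to prove
Theorems~\ref{thm:general}--\ref{thm:est} for predetermined designs. We shall often use
\begin{equation}\label{eq:mass}
p_\omega(\X_i)=\frac{e^{-\Delta_i}}{\sum_je^{-\Delta_j}}=\frac{1-\Delta_i}{\kappa}+O(|\Delta|^2),
\qquad\Delta=\omega-\omega^*\in\HH .
\end{equation}

{\em The Poisson equation.} Call a family of vector-valued functions $F_\theta$ \emph{centered of order}
$j\in\{1,2\}$ if, for $\theta,\theta'\in B$,
\[
p_\omega(F_\theta)=0,\qquad|F_\theta|\leq CV^j,\qquad|F_\theta-F_{\theta'}|\leq C|\theta-\theta'|V^j .
\]
The drift inequality gives $p(V^4)<\infty$, so $|p_\omega(f)-p_{\omega'}(f)|\leq C|\omega-\omega'|$ on $B$ for
$|f|\leq V^2$. Put $\hat F_\theta=\sum_{n\geq0}K_\theta^nF_\theta$ and
$N_\theta=K_\theta\hat F_\theta=\hat F_\theta-F_\theta$. Both families are again centered of order $j$. Only the
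Lipschitz bound needs an argument. The difference $G=\hat F_\theta-\hat F_{\theta'}$ satisfies
\[
G-K_\theta G=F_\theta-F_{\theta'}+(K_\theta-K_{\theta'})\hat F_{\theta'},\qquad
p_\omega(G)=(p_{\omega'}-p_\omega)(\hat F_{\theta'}).
\]
Since $G-p_\omega(G)=\sum_{n\geq0}K_\theta^n(G-K_\theta G)$, the bound follows from (A2) and (A3).

Write $F_t$ for $F_{\theta^t}$, and similarly for other families. The variables
$D_t=\hat F_t(X^{t+1})-N_t(X^t)$ are martingale differences as long as $\theta^t\in B$. Summation by parts gives
\begin{equation}\label{eq:dec}
\begin{split}
\sum_{t=m}^nw_tF_t(X^{t+1})={}&\sum_{t=m}^nw_tD_t+w_mN_m(X^m)-w_nN_n(X^{n+1})\\
&+\sum_{t=m}^{n-1}(w_{t+1}N_{t+1}-w_tN_t)(X^{t+1}).
\end{split}
\end{equation}

{\em Localization.} Take a deterministic sequence $\delta_t\downarrow0$, a time $m_0$ such that $\delta_{m_0}$
is at most $1$ and at most the radius of $B$, and a constant $L$. Let $\sigma$ be the first $t\geq m_0$ with
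$|\theta^t-\theta^*|>\delta_t$. The event $\EE'=\{\sigma=\infty,\,V(X^{m_0})\leq L\}$ is contained in $\EE$. By
Egorov's theorem, these choices can make $P(\EE\setminus\EE')$ arbitrarily small.

Condition on $\{\sigma>m_0,\,V(X^{m_0})\leq L\}$. For $t\geq\sigma$, replace $\theta^t$ by $\theta^*$ and draw
$X^{t+1}$ from $K_*(X^t,\cdot)$. This \emph{localized process} agrees with the original one on $\EE'$. For
$t\geq m_0$ it satisfies $X^{t+1}\sim K_{\theta^t}(X^t,\cdot)$, $|\theta^t-\theta^*|\leq\delta_t$ and
$EV^4(X^t)\leq C$. It also satisfies $|\theta^{t+1}-\theta^t|\leq C\gamma_tV(X^{t+1})$, except at $t=\sigma-1$.

For a deterministic nonnegative sequence $w=(w_t)_{t\geq m}$, define
\[
\|w\|^2=\sum_{t\geq m}w_t^2,\qquad
[w]=w_m+\sum_{t\geq m}\big(|w_{t+1}-w_t|+\gamma_tw_t\big).
\]
Note that $\sup_tw_t\leq[w]$.

\begin{lemma}\label{lem:normal}
Consider the localized process. Let $F$ be centered of order $1$, let $m\geq m_0$, and let $\|w\|$ and $[w]$ be
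finite.
\begin{enumerate}
\item[(a)] The series $S=\sum_{t\geq m}w_tF_t(X^{t+1})$ converges almost surely.
\item[(b)] Let $\|w\|=1$. Let $f$ be an $\FF_m$-measurable random function which, together with its derivatives
up to order three, is bounded by $1$. If $Z\sim\N(0,\Sigma(F_{\theta^*}))$ is independent of $\FF_m$, then
\[
|Ef(S)-Ef(Z)|\leq C([w]+\delta_m)^{1/2},
\]
where $C$ does not depend on $m$, $w$ or $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\em The remainder.} We first allow $F$ to have order $j=1$ or $2$. The martingale in \eqref{eq:dec} has $L^2$
norm at most $C\|w\|$. The term $w_nN_n(X^{n+1})$ tends to zero, since its squares have summable expectations.
For $t\neq\sigma-1$, the $t$th term of the last sum is bounded by
$C(|w_{t+1}-w_t|+\gamma_tw_t)V^{j+1}(X^{t+1})$. For $t=\sigma-1$ there is an additional $Cw_tV^j(X^{t+1})$. This
proves (a). Bounding the additional term by the $\ell^{4/j}$ norm of all such terms, we also obtain
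\begin{equation}\label{eq:rem}
E\Big|S-\sum_{t\geq m}w_tD_t\Big|\leq C[w]+C\Big(\sum_{t\geq m}w_t^{4/j}\Big)^{j/4}.
\end{equation}
For (b), put $\varepsilon=([w]+\delta_m)^{1/2}$. We may assume $\varepsilon\leq1$. With $j=1$, the right side of
\eqref{eq:rem} is at most $C\varepsilon$, so it remains to treat the martingale.

{\em The conditional variance.} We have $E[D_tD_t^\T\mid\FF_t]=Q_t(X^t)$, where
$Q_\theta=K_\theta(\hat F_\theta\hat F_\theta^\T)-N_\theta N_\theta^\T$. This function satisfies
$|Q_\theta|\leq CV^2$ and $|Q_\theta-Q_{\theta^*}|\leq C|\theta-\theta^*|V^2$, and
$p_*(Q_{\theta^*})=\Sigma(F_{\theta^*})$, which we abbreviate to $\Sigma$. The family
$Q_{\theta^*}-p_\omega(Q_{\theta^*})$ is centered of order $2$. Apply the first step to it with weights
$w'_t=w_{t+1}^2$, for which $\|w'\|+[w']\leq C[w]$. The resulting sum has $L^1$ norm at most $C[w]$. Therefore
\begin{equation}\label{eq:qv}
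E\Big|\sum_{t\geq m}w_t^2Q_t(X^t)-\Sigma\Big|\leq C([w]+\delta_m)=C\varepsilon^2 .
\end{equation}

{\em Lindeberg replacement.} Put
\[
M_t=\sum_{m\leq s<t}w_sD_s,\qquad
R_t=\Sigma+\varepsilon\,\mathrm{Id}-\sum_{m\leq s<t}w_s^2Q_s(X^s).
\]
Let $\tau$ be the first $t\geq m$ for which $R_{t+1}$ is not positive semidefinite. It is a stopping time because
$R_{t+1}$ is $\FF_t$-measurable. Since $R_t$ decreases, \eqref{eq:qv} gives $P(\tau<\infty)\leq C\varepsilon$.

Let $u(y,R)$ be the integral of $f$ against $\N(y,R)$. On $\{\tau>t\}$, both $u(M_t,R_t)$ and
$E[u(M_{t+1},R_{t+1})\mid\FF_t]$ are conditional averages of $u(M_t+w_t\,\cdot\,,R_{t+1})$. The first average is
over $\N(0,Q_t(X^t))$ and the second is over $D_t$. The first two moments agree, so by Taylor's formula the
averages differ by at most $Cw_t^3V^3(X^t)$. Summing over $t$ gives
\[
|Eu(M_\tau,R_\tau)-Eu(0,R_m)|\leq C\sum_tw_t^3\leq C[w].
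\]
On $\{\tau=\infty\}$ we have $|u(M_\infty,R_\infty)-f(M_\infty)|\leq C|R_\infty|$, and
$E|R_\infty|\leq C\varepsilon$ by \eqref{eq:qv}. Finally, $|u(0,R_m)-u(0,\Sigma)|\leq C\varepsilon$. These
bounds prove (b).
\end{proof}

Call a positive deterministic sequence $w$ \emph{regular} if $\chi_t=(w_{t+1}/w_t-1)^+$ is square summable. Let
$w^{m,n}$ equal $w_t$ for $m\leq t<n$ and zero for $t\geq n$, where $n\leq\infty$. The total decrease of a
nonnegative sequence is at most its first term plus its total increase. By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:reg}
[w^{m,n}]\leq2w_m+\|w^{m,n}\|\Big(\sum_{t\geq m}(2\chi_t+\gamma_t)^2\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:sums}
Consider the original process. Let $F$ be centered of order $1$ and let $w$ be regular. If $\|w\|<\infty$, then
$\sum_tw_tF_t(X^{t+1})$ converges almost surely on $\EE$. If $\|w\|=\infty$, then
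\[
\|w^{1,n}\|^{-1}\sum_{t<n}w_tF_t(X^{t+1})\Rightarrow\N(0,\Sigma(F_{\theta^*})).
\]
\end{lemma}

\begin{proof}
Finitely many terms affect neither assertion, and it suffices to work on each event $\EE'$. The first assertion
follows from Lemma~\ref{lem:normal}(a) and \eqref{eq:reg}.

For the second, let $S_n$ be the normalized sum for the localized process. Fix a smooth compactly supported $f$
and an event $G\in\FF_{m_1}$. For $m\geq\max(m_0,m_1)$, apply Lemma~\ref{lem:normal}(b) to a multiple of $\I_Gf$
with weights $w^{m,n}/\|w^{m,n}\|$. Let $n\to\infty$ and then $m\to\infty$. By \eqref{eq:reg},
$E[\I_Gf(S_n)]\to P(G)Ef(Z)$. By approximation this holds for all $G\in\FF_\infty$, in particular for
$G=\{\sigma=\infty\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
{\em Positivity of $\Sigma_0$.} For $v\in\HH\setminus\{0\}$, let $f(x)=v_{I(x)}$ and $\hat f=\sum_nK_*^nf$. Then
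$v^\T\Sigma_0v=\langle\hat f,(\mathrm{Id}-K_*^2)\hat f\rangle$ in $L^2(p_*)$, where $K_*$ is a self-adjoint
contraction. If this vanishes, then $\hat f=K_*^2\hat f=\lim_nK_*^{2n}\hat f=0$. Hence $f=0$, a contradiction.

{\em An exact representation.} Define
\[
Y^t=A_t\,\Pi\big(e^{\Delta_i^t}\big)_{1:\kappa},\qquad
F^0_\theta(x)=\Pi\big(e^{\Delta_i}\I_{\X_i}(x)\big)_{1:\kappa},\qquad
b_t=(e^{\gamma_t}-1)A_t .
\]
An iteration without a restart multiplies $A_te^{\Delta_i^t}$ by $e^{\gamma_t}$ if $X^{t+1}\in\X_i$, and leaves it
unchanged otherwise. Thus
\begin{equation}\label{eq:id}
Y^{t+1}=Y^t+b_tF^0_t(X^{t+1}).
\end{equation}
The product $e^{\Delta_i}p_\omega(\X_i)$ does not depend on $i$, so $F^0$ is centered of order $1$, and
$\Sigma(F^0_{\theta^*})=\Sigma_0$. The sequence $b$ is regular because $b_{t+1}/b_t\leq e^{\gamma_t/\kappa}$, and
$b_t\sim\gamma_tA_t$. On $\EE$ we have $Y^n=A_n[\Delta^n+O(|\Delta^n|^2)]$, and hence
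$A_n\Delta^n=Y^n+o(|Y^n|)$. Lemma~\ref{lem:sums} now gives (i) and the convergence in (ii).

{\em Hyperplanes have probability zero.} Let $s_\infty<\infty$ and $r_m=\|b^{m,\infty}\|$. For the localized
process, define
\begin{equation}\label{eq:Ybar}
\bar Y^m=Y^{m_0}+\sum_{m_0\leq t<m}b_tF^0_t(X^{t+1}),\qquad m_0\leq m\leq\infty .
\end{equation}
Then $\bar Y^\infty=Y^\infty$ on $\EE'$. If $b_m\geq cr_m$ for all large $m$, then $r_m$ decays geometrically. This
is impossible, because $r_m\geq b_m\geq\gamma_m$. So $b_m/r_m\to0$ along a subsequence, and by \eqref{eq:reg},
$[b^{m,\infty}/r_m]\to0$ along it.

Let $\psi:\R\to[0,1]$ be smooth and supported in $[-\varepsilon,\varepsilon]$, with $\psi(0)=1$. Apply
Lemma~\ref{lem:normal}(b) to $S=(\bar Y^\infty-\bar Y^m)/r_m$ and to a fixed multiple of
\[
f(y)=\psi\big(v^\T y+(v^\T\bar Y^m-z)/r_m\big).
\]
We have $f(S)=1$ when $v^\T\bar Y^\infty=z$, while $Ef(Z)\leq C\varepsilon$ because $v^\T\Sigma_0v>0$. Passing to
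the limit along the subsequence gives $P(v^\T\bar Y^\infty=z)\leq C\varepsilon$. Let $\varepsilon\to0$.
\end{proof}

We shall use an elementary fact about the recursion
\begin{equation}\label{eq:rec}
z_{t+1}=(1-x_t)z_t+x_ty_t+e_t,
\end{equation}
where $y_t\to y$ and $\sum_te_t$ converges. If $x_t\in[0,1]$ eventually and $\sum_tx_t=\infty$, then $z_t\to y$.
If $\sum_t|x_t|<\infty$, then $z_t$ has a finite limit. To see this, add $\sum_{s\geq t}e_s$ to both $z_t$ and
$y_t$, which reduces to the case $e_t=0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may take $\gamma_t=a/(t+\xi)$ deterministic. Then $A_n/n^\lambda$ has a positive deterministic limit,
$b_t\asymp t^{\lambda-1}$, and $r_m\asymp m^{\lambda-1/2}$. By Theorem~\ref{thm:general}(ii),
$n^\lambda\Delta^n$ converges on $\EE$ to a constant multiple $\zeta$ of $Y^\infty$.

{\em The proposal parameter.} Fix a coordinate $k$ and drop it from the notation. Let
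$\X_U=\bigcup_{i\in U}\X_i$. Let $G_\theta$ be $(g-\phi)\I_{\X_U}$ minus its mean under $p_\omega$, which is a
centered family of order $1$. Put $\ell(\omega)=\sum_{i\in U}p_\omega(\X_i)(\bar g_i-\phi^*)$. After the last
restart,
\begin{equation}\label{eq:phi}
\phi^{t+1}-\phi^*=[1-\beta\gamma_tp_{\omega^t}(\X_U)](\phi^t-\phi^*)
+\beta\gamma_t\ell(\omega^t)+\beta\gamma_tG_t(X^{t+1}).
\end{equation}
By \eqref{eq:mass}, $A_t\ell(\omega^t)$ has a finite limit on $\EE$. Also $\ell=0$ when $|U|=1$. For
$\nu\in(0,1]$, the sequence $z_t=A_t^\nu(\phi^t-\phi^*)$ satisfies
\[
z_{t+1}=(1-x_t)z_t+\beta\gamma_tA_{t+1}^\nu\ell(\omega^t)+e_t,\qquad
x_t=\gamma_t\frac{\beta|U|-\nu}{\kappa}+O(t^{-1-\lambda}),
\]
where $e_t=\beta\gamma_tA_{t+1}^\nu G_t(X^{t+1})$. The weights $\gamma_tA_{t+1}^\nu$ are regular and square
summable, so $\sum_te_t$ converges on $\EE$ by Lemma~\ref{lem:sums}. For $\beta=\nu=1$, we conclude from
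\eqref{eq:rec} that $z_t$ converges, using the first case if $|U|\geq2$ and the second if $|U|=1$. This completes
(i). For general $\beta$, take $\nu=\beta/2$ to obtain $z_t\to0$. Hence, almost surely on $\EE$,
\begin{equation}\label{eq:poly}
|\theta^t-\theta^*|=o(t^{-\lambda\beta/2}).
\end{equation}

{\em Absolute continuity.} By \eqref{eq:poly}, we may localize with $\delta_t=t^{-\lambda\beta/2}$ and still make
$P(\EE\setminus\EE')$ arbitrarily small. It suffices to show that the law $\mu$ of $\bar Y^\infty$ in
\eqref{eq:Ybar} is absolutely continuous on $\HH$. By \eqref{eq:reg}, $[b^{m,\infty}/r_m]\leq Cm^{-1/2}$. The bound
in Lemma~\ref{lem:normal}(b) for $S=(\bar Y^\infty-\bar Y^m)/r_m$ is therefore at most $Cr_m^{4\iota}$ for some
$\iota>0$.

Write $\N_\varepsilon=\N(0,\varepsilon^2\Sigma_0)$, a nondegenerate normal law on $\HH$, and let $\mu_m$ be the law
of $\bar Y^m$ convolved with $\N_{r_m}$. Let $\psi$ be measurable with $|\psi|\leq1$, and let
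$0<\varepsilon\leq r_m$. The function
\[
f(y)=(\psi*\N_\varepsilon)(\bar Y^m+r_m\Pi y)
\]
and its derivatives up to order three are bounded by $C(r_m/\varepsilon)^3$. Apply Lemma~\ref{lem:normal}(b) and take
the supremum over $\psi$. In total variation,
\[
\|\mu*\N_\varepsilon-\mu_m*\N_\varepsilon\|_{TV}\leq C(r_m/\varepsilon)^3r_m^{4\iota}.
\]
Moreover,
\[
\|\mu_m*\N_\varepsilon-\mu_m\|_{TV}\leq\|\N_{r_m}*\N_\varepsilon-\N_{r_m}\|_{TV}\leq C\varepsilon/r_m .
\]
Let $\varepsilon_k=r_{2^k}^{1+\iota}$, so that $\varepsilon_{k+1}\asymp\varepsilon_k$. For large $k$, use the last two
bounds with $m=2^k$, first for $\varepsilon=\varepsilon_k$ and then for $\varepsilon=\varepsilon_{k+1}$. The triangle
inequality gives
\[
\|\mu*\N_{\varepsilon_k}-\mu*\N_{\varepsilon_{k+1}}\|_{TV}\leq Cr_{2^k}^{\iota}\leq C2^{-k\iota(1/2-\lambda)} .
\]
The right side is summable, so the densities of $\mu*\N_{\varepsilon_k}$ converge in $L^1(\HH)$. These measures also
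converge weakly to $\mu$. Thus $\mu$ has a density, which proves (ii).

{\em Ergodic averages.} The family $h-p_\omega(h)$ is centered of order $1$, and the weights $t^{\lambda-1}$ are
regular and square summable. By Lemma~\ref{lem:sums} and Kronecker's lemma, almost surely on $\EE$,
\[
n^{\lambda-1}\sum_{t<n}\big[h(X^{t+1})-p_{\omega^t}(h)\big]\to0 .
\]
By \eqref{eq:mass}, $t^\lambda[p_{\omega^t}(h)-p_*(h)]\to-\kappa^{-1}\sum_i\bar h_i\zeta_i$. Since
$\sum_{t<n}t^{-\lambda}\sim n^{1-\lambda}/(1-\lambda)$, we obtain \eqref{eq:avg}. Unless all $\bar h_i$ coincide, the
limit is a nonzero linear functional of $\zeta\in\HH$, so it is almost surely nonzero by (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Let $W_\theta(x)=\kappa e^{\omega_{I(x)}}$. Since $W_\theta p_\omega$ is a constant multiple of $p$, the family
$F_\theta=W_\theta[h-p(h)]$ is centered of order $1$, and $\Sigma(F_{\theta^*})=\Sigma_h$. The error of
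\eqref{eq:est} is
\[
\sum_{t\leq n}w_tF_t(X^{t+1})\Big/\sum_{t\leq n}w_tW_t(X^{t+1}).
\]
Both choices of $w$ are regular and have $\|w\|=\infty$. The ratio $n\sum_{t\leq n}w_t^2/(\sum_{t\leq n}w_t)^2$ equals
$1$ for $w_t=1$. For $w_t=A_t$ and $\gamma_t=a/(t+\xi)$, it tends to $(1+\lambda)^2/(1+2\lambda)$.

On $\EE$ we have $p_{\omega^t}(W_t)=\kappa/\sum_je^{-\Delta_j^t}\to1$. Lemma~\ref{lem:sums}, applied to
$W_\theta-p_\omega(W_\theta)$, then shows that the denominator divided by $\sum_{t\leq n}w_t$ tends to $1$ in probability
given $\EE$. Apply Lemma~\ref{lem:sums} to the numerator and use Slutsky's theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wl}]
Decrease $r$ so that $|p_\omega(\X_i)-1/\kappa|\leq\eta/(8\kappa)$ on $B'$. Fix $m$, and now let $\sigma$ be the first
$t\geq m$ with $\theta^t\notin B'$. It suffices to show that $G=\{\sigma=\infty,\ \omega^n\to\omega^*\}$ is null. Each
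update of $\phi_k^t$ is a convex combination of bounded quantities. Hence $|\theta^{t+1}-\theta^t|\leq C\gamma_t$ for
$m\leq t<\sigma$.

Let $\tau_k$ be the start of the stage with step size $\rho^k$, and let $T_k=\tau_{k+1}-\tau_k$. On $G$ the steps tend to
zero, so every $\tau_k$ is finite. We show that convergence forces the $T_k$ to be bounded, and then that they cannot be.

{\em Convergence forces short stages.} Let $k\geq m$. On $\{T_k>n,\ \sigma>\tau_k+n\}$, the histogram is not flat after $n$
iterations of the stage. So for some $i$,
\[
\Big|\sum_{t=\tau_k}^{\tau_k+n-1}\big[\I_{\X_i}(X^{t+1})-p_{\omega^t}(\X_i)\big]\Big|\geq\frac{\eta n}{2\kappa}.
\]
Use \eqref{eq:dec} on $B'$ with $w_t=1$. Up to time $\sigma$, this sum differs from a martingale with bounded increments by
at most $C(1+n\rho^k)$. For all large $k$, Azuma's inequality thus bounds the probability of this event given
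$\FF_{\tau_k}$ by $Ce^{-cn}$. The conditional expected length of a stage, stopped at $\sigma$, is therefore bounded. Summing
over stages, we get a constant $C_1$ with
\[
E\Big[\sum_{\tau_k\leq t<\sigma}\gamma_t\,\Big|\,\FF_{\tau_k}\Big]\leq C_1\rho^k\quad\text{on }\{\tau_k<\sigma\}.
\]
On $G$ we have $|\Delta^{\tau_k}|_\infty\leq\sum_{t\geq\tau_k}\gamma_t$. Consequently,
\[
|\Delta^{\tau_k}|_\infty\,P(G\mid\FF_{\tau_k})\leq C_1\rho^k .
\]
By L\'evy's zero-one law, $P(G\mid\FF_{\tau_k})\to1$ almost surely on $G$, so eventually
$|\Delta^{\tau_k}|_\infty\leq2C_1\rho^k$.

The centered histogram $(n_i-T_k/\kappa)_{1:\kappa}$ at the end of the stage equals
$(\Delta^{\tau_{k+1}}-\Delta^{\tau_k})/\rho^k$. Its maximum norm is thus at most $4C_1$. One iteration earlier, that norm
was at least $\eta(T_k-1)/\kappa$, and an iteration changes it by at most $1$. Hence, almost surely on $G$, for all large $k$,
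\[
T_k\leq L:=\lceil1+\kappa(4C_1+1)/\eta\rceil .
\]
As $\eta\leq1$, every completed stage visits $\X_1$. So eventually every block of $2L$ consecutive states meets $\X_1$.

{\em Long absences recur.} For $\theta\in B'$, let $J=\X\setminus\X_1$ and consider the self-adjoint operator
$H=\I_JK_\theta\I_J$ on $L^2(p_\omega)$. Since $\kappa\geq3$, we have $p_\omega(\X_1)\leq3/8$, and so
$\langle1,H1\rangle\geq1-2p_\omega(\X_1)\geq1/4$. Jensen's inequality for the spectral measure gives
$\langle1,H^{2L}1\rangle\geq4^{-2L}$. The left side is the stationary probability that $2L+1$ consecutive states lie in $J$.
By (A2) there is an $n_0$ such that, from any starting point, the chain $K_\theta$ lies in $J$ at all times
$n_0,\ldots,n_0+2L$ with probability at least $4^{-2L}/2$.

Suppose that $\theta^t\in B'$. By (A3), the next $n_0+2L$ iterations of the sampler, up to its exit from $B'$, can be coupled
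with the chain $K_{\theta^t}$ with failure probability at most $C(n_0+2L)^2\gamma_t$. Suppose also that $\gamma_t$ is small.
Then, with conditional probability at least $4^{-2L}/4$, the sampler either leaves $B'$ or spends $2L$ consecutive iterations in
$J$ during this period. Apply the conditional Borel-Cantelli lemma to disjoint periods. Almost surely on $G$, the second
alternative occurs infinitely often. This contradicts the first step unless $P(G)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
{\em The kernels.} Since $p_\omega\leq p/\min_i\pi_i$, the density of an accepted move is at least
\[
\alpha\min\{t_\phi(x,y),\,p_\omega(y)t_\phi(y,x)/p_\omega(x)\}\geq cp_\omega(y).
\]
This gives (A2) for all $\theta$, and \eqref{eq:loglip} gives (A3). The upper bounds on the proposals give
\begin{equation}\label{eq:up}
K_\theta(x,\X_j)\leq Ce^{\Delta_{I(x)}-\Delta_j},\qquad j\neq I(x).
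\end{equation}

{\em Every stage ends.} Run the sampler from a fixed state with a constant step $\gamma\leq1$. Put
\[
H_t=\Delta^t_{I(X^t)}-\min_i\Delta^t_i,\qquad H_t'=\Delta^t_{I(X^{t+1})}-\min_i\Delta_i^t .
\]
A subregion with minimal $\Delta_i^t$ has mass at least $1/\kappa$ under $p_{\omega^t}$, so $P(H'_t=0\mid\FF_t)\geq c$. By
\eqref{eq:up}, $E[(H'_t-H_t)^+\mid\FF_t]\leq C$. Thus $E[H_t'\mid\FF_t]\leq(1-c)H_t+C$. Since $H_{t+1}\leq H_t'+\gamma$, we get
$\sup_tEH_t'<\infty$.

On $\HH$ we have $\min_i\Delta_i\leq-|\Delta|/\kappa$, and therefore
\[
E|\Delta^{t+1}|^2\leq E|\Delta^t|^2+2\gamma E\Delta^t_{I(X^{t+1})}+\gamma^2
\leq E|\Delta^t|^2-\frac{2\gamma}{\kappa}E|\Delta^t|+C .
\]
It follows that $\liminf_tE|\Delta^t|<\infty$, and by Fatou's lemma $\liminf_t|\Delta^t|<\infty$ almost surely. The centered
histogram $(\Delta^{n+1}-\Delta^1)/\gamma$ is then bounded along a subsequence, so the flatness criterion is met. Hence
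$t_c<\infty$ almost surely, and it remains to treat predetermined designs.

{\em Convergence.} Let $u_i^t=A_te^{\Delta_i^t}$ and $u^t=\max_iu_i^t$. The sequence $u^t$ is nondecreasing, and
$u^t\geq A_t\to\infty$. The family $F^1_\theta=F^0_\theta/\max_ie^{\Delta_i}$ is centered, bounded and Lipschitz on all of
$\Theta$, and $|\theta^{t+1}-\theta^t|\leq C\gamma_t$. Thus \eqref{eq:dec} applies without localization, and
$\sum_t(e^{\gamma_t}-1)F^1_t(X^{t+1})$ converges almost surely. By \eqref{eq:id}, this series is $\sum_t(Y^{t+1}-Y^t)/u^t$.
Kronecker's lemma gives $Y^n/u^n\to0$. So $u_i^n/u^n\to1$ for every $i$, which means that $\Delta^n\to0$.

Since $\phi^t$ is bounded, \eqref{eq:dec} also shows that the series $\sum_t\gamma_tG_t(X^{t+1})$ arising in \eqref{eq:phi}
converges. As $\ell(\omega^t)\to0$ and $p_{\omega^t}(\X_U)\to|U|/\kappa$, the first case of \eqref{eq:rec} gives
$\phi^n\to\phi^*$.
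\end{proof}

\end{document}
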